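\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sign}{sign}

\title{On a tangent-line proof of the generalized $q$-Cram\'er-Rao
inequality, its case of equality and its regularity conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns Bercher's generalized $q$-Cram\'er-Rao inequality,
which bounds a moment of order $\alpha\ge1$ of an estimation error by
means of an escort distribution of order $q>0$. We give (i) a proof in
which the bound and its case of equality both come from one tangent-line
inequality, (ii) a justification of the differentiation under the
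integral sign that the earlier proofs take for granted, together with an
integrated bound that does not require it, and (iii) an example showing
that, under the printed hypotheses alone, the pointwise bound can fail on
a set of positive measure.
\end{abstract}

\section{Introduction}

The Cram\'er-Rao inequality says that the error of an estimator and the
score of the model cannot both be small, because the mean of their
product is fixed by the bias. Barankin \cite{barankin} and Vajda
\cite{vajda} extended it to moments of other orders, and Naudts
\cite{naudts} to pairs of escort distributions. The generalized
$q$-Cram\'er-Rao inequality of Bercher \cite[Theorem~1]{bercher12}
combines these two extensions. For a location parameter, its extremal
densities are the generalized $q$-Gaussians.

The proof in \cite{bercher12} expands the derivative of the bias by the
product and quotient rules, applies the triangle inequality for
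integrals, and then applies H\"older's inequality. A second argument
collects the equality conditions of these two inequalities and merges
them. The later proofs in \cite{bercher13,bercherASMDA} are the shortest
we know. They lighten the calculation by treating the escort as an
arbitrary second density, and keep H\"older's inequality and the
two-part discussion of equality. The variant in \cite{bercherGSI} applies
H\"older's inequality to finite differences and passes to the limit.
Recent quadratic bounds \cite{dk,dhadumia} follow the same pattern with
the Cauchy-Schwarz inequality.

Here we start from the score that would give equality, and compare the
true score with it through the tangent to $u\mapsto|u|^\beta$, where
$\beta$ is conjugate to $\alpha$. The linear term has mean zero, and the
whole theorem follows, including the case of equality. The ingredients
are classical. Tangent lines are a standard route to the inequalities of
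Jensen, Young and H\"older \cite{hlp}, and for $\alpha=2$ the argument
becomes an orthogonal projection, a view of information bounds developed
for instance by Lenstra \cite{lenstra}.

One qualification is necessary. All the proofs of Bercher's inequality
cited above differentiate under the integral sign, and \cite{bercher12}
asserts that its hypotheses allow this. They do not, and the theorem read
literally is false. We prove it at every point where that operation is
valid, which is exactly what the earlier proofs establish, with the full
range of $q$, $\alpha$ and estimators. We then treat the operation itself
separately.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:main} contains
the short proof, followed by the study of regularity.
Section~\ref{sec:trans} deals with translation families, and
section~\ref{sec:rem} gives the counterexample.

\section{Definitions and ingredients}\label{sec:def}

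\subsection{The model and its escort}

Let $X\subseteq\mathbb R$ be measurable, let $\Theta$ be an open interval,
and let $q>0$. Throughout, $f(x;\theta)$ is a probability density on $X$,
jointly measurable and locally absolutely continuous in $\theta\in\Theta$.
Its escort of order $q$ is
\[
 g(x;\theta)=\frac{f(x;\theta)^q}{M_q(\theta)},\qquad
 M_q(\theta)=\int_X f(x;\theta)^q\dd x<\infty .
\]
We write $E$ and $E_q$ for expectations under $f(\cdot\,;\theta)$ and
$g(\cdot\,;\theta)$; ``almost surely'' refers to $f(\cdot\,;\theta)$. An
estimator is a measurable function $\hat\theta:X\to\mathbb R$. Its error
and its $q$-bias are
\[
 e=\hat\theta(x)-\theta,\qquad B_q(\theta)=E_q[e].
\]
We take $B_q$ to be finite and $M_q$ to be differentiable. Both conditions
are implicit in \cite{bercher12}, where the statement involves the
derivatives of these two functions.

\subsection{Score and Fisher information}

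Let $1\le\alpha<\infty$ and $\alpha^{-1}+\beta^{-1}=1$. We use the signed
power $[u]^p=\sign(u)|u|^p$, with $[u]^0=\sign(u)$, and the convention
$0\cdot\infty=0$.

\begin{defn}
The generalized score and the generalized Fisher information are
\begin{equation}\label{eq:score}
 s=\frac{\partial_\theta g}{f},\qquad I_{\beta,q}=E\bigl[|s|^\beta\bigr].
\end{equation}
We put $s=0$ where $f=0$ or the derivative does not exist. For $\alpha=1$,
the quantity $I_{\beta,q}^{1/\beta}$ means the essential supremum
$\|s\|_\infty$.
\end{defn}

This is the information used in \cite{bercher12}. Indeed, with
$\ln_{q_*}(u)=(u^{q-1}-1)/(q-1)$, read as $\ln u$ when $q=1$, the chain
rule gives the two expressions found there:
\[
 s=\frac{f^{q-1}}{M_q}\,\partial_\theta\ln\frac{f^q}{M_q}
  =\frac{q}{M_q^{1/q}}\,\partial_\theta\ln_{q_*}\frac{f}{M_q^{1/q}} .
\]

\subsection{Regular points}

Keep $\theta$ fixed in the error and vary only the density:
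\[
 t-\theta+B_q(t)=\int_X\bigl(\hat\theta(x)-\theta\bigr)\,g(x;t)\dd x .
\]
Differentiation under the integral sign at $t=\theta$ reads
\begin{equation}\label{eq:reg}
 1+B_q'(\theta)=E[es].
\end{equation}
The zeros of $f$ contribute nothing, since $g(x;\cdot)$ has a minimum
there.

\begin{defn}
A point $\theta$ is \emph{regular} if $B_q'(\theta)$ exists,
$E|es|<\infty$, and \eqref{eq:reg} holds.
\end{defn}

\section{The generalized $q$-Cram\'er-Rao inequality}\label{sec:main}

\subsection{The inequality and its case of equality}

\begin{thm}[Generalized $q$-Cram\'er-Rao inequality]\label{thm:main}
Let $q>0$ and $\alpha\ge1$. For any estimator and at any regular point,
\begin{equation}\label{eq:CR}
 E\bigl[|\hat\theta(x)-\theta|^\alpha\bigr]^{1/\alpha}\,
 I_{\beta,q}^{1/\beta}\ \ge\
 \Bigl|1+\frac{\partial}{\partial\theta}
 E_q\bigl[\hat\theta(x)-\theta\bigr]\Bigr| .
\end{equation}
Equality holds if, for some real $c(\theta)$,
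\begin{equation}\label{eq:equal}
 s=c(\theta)\,\sign\bigl(\hat\theta(x)-\theta\bigr)\,
 \bigl|\hat\theta(x)-\theta\bigr|^{\alpha-1}\quad\text{almost surely}.
\end{equation}
When $\alpha>1$ and $0<E|e|^\alpha<\infty$, this condition is also
necessary.
\end{thm}

With $c(\theta)>0$, \eqref{eq:equal} is the equality condition of
\cite{bercher12}.\footnote{In the preprint, the statement of this condition
omits the exponent $1/q$ on $M_q$ inside the deformed logarithm. The
exponent is present in the proof given there.} The choice $q=1$ gives the
Barankin-Vajda inequality, and $q=1$, $\alpha=2$ gives the classical one.
Since $f$ is the escort of $g$ of order $1/q$, reading \eqref{eq:CR} with
$g$ as the model gives the escort form \cite[Corollary~2]{bercher12}.

\begin{proof}
Put $R=E|e|^\alpha$ and $D=E[es]=1+B_q'(\theta)$. Suppose that $\alpha>1$
and $0<R<\infty$. Let $v=c\,[e]^{\alpha-1}$, where $c=D/R$ is the only
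constant for which $E[ev]=E[es]$. The strictly convex function
$|\cdot|^\beta$ lies above its tangent at $v$. As $(\alpha-1)(\beta-1)=1$,
this says
\begin{equation}\label{eq:tangent}
 |s|^\beta\ \ge\ |c|^\beta|e|^\alpha+\beta\,[c]^{\beta-1}\,e\,(s-v),
\end{equation}
with equality exactly where $s=v$. The last term has mean zero. Hence
$I_{\beta,q}\ge|c|^\beta R=|D|^\beta R^{-\beta/\alpha}$, with equality if
and only if $s=v$ almost surely. These are \eqref{eq:CR} and
\eqref{eq:equal}.

It remains to check the boundary cases. If $e=0$ almost surely or $s=0$
almost surely, both sides of \eqref{eq:CR} vanish. Otherwise, if
$R=\infty$, the left side is infinite, and \eqref{eq:equal} cannot occur
because $E|es|<\infty$. Finally, if $\alpha=1$ and $0<R<\infty$, then
$|D|\le R\,\|s\|_\infty$, with equality when $s=c\sign(e)$.
\end{proof}

\subsection{Regularity and an integrated inequality}

The proof of Theorem~\ref{thm:main} is complete. The next result supplies
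the step omitted in \cite{bercher12,bercher13,bercherASMDA}, and assumes no
interchange of derivative and integral. Let $C(\theta)$ denote the left
side of \eqref{eq:CR}.

\begin{thm}[Integrated $q$-Cram\'er-Rao inequality]\label{thm:int}
For any estimator and all $a<b$ in $\Theta$,
\begin{equation}\label{eq:int}
 \int_a^b C(\theta)\dd\theta\ \ge\ \bigl|b-a+B_q(b)-B_q(a)\bigr| .
\end{equation}
If the integral is finite, then $B_q$ is absolutely continuous on $[a,b]$
and almost every point of $[a,b]$ is regular.
\end{thm}

Dividing by $b-a$ and shrinking the interval gives a pointwise statement.

\begin{cor}\label{cor:usc}
Inequality \eqref{eq:CR} holds at every point where $B_q$ is differentiable
and $C$ is upper semicontinuous.
\end{cor}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
We may assume that $\int_a^bC<\infty$. By H\"older's inequality
$E|es|\le C$, so $k=esf$ is integrable on $X\times[a,b]$. Fix $x$ such that
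$k(x;\cdot)$ is integrable, and consider the continuous function
$h(\theta)=(\hat\theta(x)-\theta)\,g(x;\theta)$. We claim that
\begin{equation}\label{eq:ftc}
 h(b)-h(a)=\int_a^b(k-g)\dd\theta .
\end{equation}

If $g(x;\cdot)$ is absolutely continuous, this is the fundamental theorem
of calculus. In general, let $J$ be a compact interval in the open set
$U=\{\theta\in(a,b):h(\theta)\ne0\}$. On $J$, both $f$ and $|h|$ are
bounded away from zero. Thus $\ln f$ is absolutely continuous on $J$, and
the identity
\[
 (\ln M_q)'=q\,\partial_\theta\ln f-k/h\qquad\text{(almost everywhere)}
\]
shows that $(\ln M_q)'$ is integrable on $J$. A function that is
differentiable at every point of a compact interval and has an integrable
derivative is absolutely continuous \cite[Theorem~7.21]{rudin}. So
$\ln M_q$, and with it $h$, is absolutely continuous on $J$, and $h'=k-g$
almost everywhere on $J$. By continuity, the integral of $k-g$ over a
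component $(a',b')$ of $U$ is $h(b')-h(a')$. Now $h$ vanishes at all such
endpoints except possibly $a$ and $b$, and $k-g$ vanishes on
$(a,b)\setminus U$ except possibly at $\theta=\hat\theta(x)$. Summing over
the components proves \eqref{eq:ftc}.

Integrate \eqref{eq:ftc} in $x$. By Fubini's theorem,
\[
 b-a+B_q(b)-B_q(a)=\int_a^bE[es]\dd\theta ,
\]
which implies \eqref{eq:int}. The same identity holds on every
subinterval. Hence $B_q$ is absolutely continuous, and Lebesgue's
differentiation theorem gives \eqref{eq:reg} almost everywhere.
\end{proof}

This use of Fubini's theorem is the standard one for integrals with a
parameter. The middle paragraph adapts it to the escort, whose absolute
continuity is not among the hypotheses.

\subsection{Connections with earlier results}

For $q=1$ and $\alpha=2$, regularity has been studied at length. Chapman
and Robbins \cite{cr} avoid derivatives by using finite differences. Fabian
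and Hannan \cite{fh} give conditions on the model alone. The idea of
weakening regularity at the price of a null set of parameters appears in
Simons and Woodroofe \cite{sw}. Integrated quadratic bounds related to
\eqref{eq:int} are known in physics as speed limits; see Ito and Dechant
\cite{id}. None of these results is used above.

\section{The case of a translation family}\label{sec:trans}

For a location parameter, the integrated inequality yields
\cite[Corollary~3]{bercher12} with no interchange left to check.

\begin{cor}[$q$-Cram\'er-Rao inequality for a density]
Let $f$ be a locally absolutely continuous density on $\mathbb R$ with
$\int f^q<\infty$, let $g$ be its escort, and let $I_{\beta,q}[f]$ be the
information associated with $s=-g'/f$. Then
\begin{equation}\label{eq:loc}
 E\bigl[|x|^\alpha\bigr]^{1/\alpha}\,I_{\beta,q}[f]^{1/\beta}\ge1 .
\end{equation}
For $q>1/(1+\alpha)$ and $\gamma>0$, equality holds for the generalized
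$q$-Gaussian $f(x)\propto(1-(q-1)\gamma|x|^\alpha)_+^{1/(q-1)}$, read as
$\exp(-\gamma|x|^\alpha)$ when $q=1$.
\end{cor}

\begin{proof}
Take the model $f(x-\theta)$, for which $M_q$ is constant, and the bounded
estimators $\hat\theta_n(x)=\max(-n,\min(x,n))$, $n\ge1$. For
$0\le\theta\le1$ we have $|\hat\theta_n(x)-\theta|\le|x-\theta|$. By
\eqref{eq:int} on $[0,1]$, the left side of \eqref{eq:loc} is at least
\[
 \int_{\mathbb R}\bigl(\hat\theta_n(x+1)-\hat\theta_n(x)\bigr)g(x)\dd x ,
\]
which tends to $1$ by dominated convergence.

For the $q$-Gaussian, the restriction on $q$ ensures that $M_q$ and
$E|x|^\alpha$ are finite and that $xg(x)\to0$ at infinity. Differentiation
gives $s=c\,[x]^{\alpha-1}$ almost surely, with $c>0$. The left side of
\eqref{eq:loc} is then $c\,E|x|^\alpha=-\int xg'(x)\dd x=1$.
\end{proof}

\section{Further remarks}\label{sec:rem}

\subsection{The printed hypotheses do not suffice}

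Besides the assumptions of section~\ref{sec:def}, the statement in
\cite{bercher12} asks that $\partial_\theta f$ be locally integrable. Even
integrability on all of $X\times\Theta$ does not give \eqref{eq:CR} almost
everywhere.

\begin{prop}\label{prop:counter}
Let $q=1$. There are a positive density $f(x;\theta)$, smooth in $\theta$
and with $\partial_\theta f\in L^1(X\times\Theta)$, and an unbiased
estimator whose moments of each order are bounded in $\theta$, such that
$s\equiv0$ for all $\theta$ in a set of positive measure. On that set,
\eqref{eq:CR} reads $0\ge1$ for every $\alpha\ge1$.
\end{prop}

\begin{proof}
Let $\Theta=(0,\frac14)$, and let $K\subset\Theta$ be compact, nowhere
dense and of positive measure. Put $u_0=0$. For $n\ge1$, choose a smooth
nondecreasing function $u_n\ge0$ with
\[
 u_n'=0\ \text{ on }K,\qquad 0\le\theta-u_n(\theta)\le2^{-n-2}
 \ \text{ on }\Theta .
\]
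To construct it, take a partition $0=t_0<\dots<t_{m+1}=\frac14$ with mesh
at most $2^{-n-3}$ and with no point in $K$. For $1\le i\le m$, let $u_n$
rise smoothly from $t_{i-1}$ to $t_i$ on a short interval
$[t_i,t_i+\delta]\subset[t_i,t_{i+1})\setminus K$, and keep it constant on
each remaining interval.

The functions $w_n=u_n-u_{n-1}$ satisfy $|w_n|\le2^{-n-1}$,
$\int_\Theta|w_n'|\le\frac12$ and $\sum_{n\ge1}w_n(\theta)=\theta$. Let $X$
be the union of the sets $\{n<|x|<n+1\}$, $n\ge1$, and on the $n$th set
define
\[
 f(x;\theta)=2^{-n-1}+\sign(x)\,\frac{w_n(\theta)}{2n^2},\qquad
 \hat\theta(x)=n^2\sign(x).
\]
Then $f$ integrates to $1$, and $2^{-n-2}\le f\le2^{-n}$ on the $n$th set,
so each moment of $\hat\theta$ is bounded in $\theta$. Moreover
\[
 E[\hat\theta]=\sum_{n\ge1}w_n(\theta)=\theta,\qquad
 \int_\Theta\int_X|\partial_\theta f|\dd x\dd\theta
 \le\sum_{n\ge1}\frac1{2n^2}<\infty .
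\]
For $\theta\in K$, every $w_n'(\theta)$ vanishes, and so does $s$.
\end{proof}

In particular, finiteness of the integral cannot be dropped from the last
assertion of Theorem~\ref{thm:int}.

\subsection{How much simplification is possible}

Theorem~\ref{thm:main} contains H\"older's inequality. Given bounded
measurable $u,w\ge0$ on $(0,1)$, take $q=1$, $X=(-1,1)$ and, for small
$|\theta|$,
\[
 f(x;\theta)=\tfrac12\bigl(1+\theta\sign(x)\,w(|x|)\bigr),\qquad
 \hat\theta(x)=\sign(x)\,u(|x|).
\]
The point $\theta=0$ is regular, and there \eqref{eq:CR} is
$\|u\|_\alpha\|w\|_\beta\ge\int_0^1uw$. Any self-contained proof of the
theorem is therefore also a proof of H\"older's inequality. In ours, the
scalar inequality \eqref{eq:tangent} does that work and identifies the
extremal score at the same time.

\section{Conclusions}

The generalized $q$-Cram\'er-Rao inequality and its case of equality follow
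by averaging one tangent-line inequality. The earlier proofs were already
short, so the gain is modest in length. It lies in what the proof depends
on: Theorem~\ref{thm:main} calls on neither H\"older's inequality nor its
equality case, and needs no separate argument about signs.

The unrestricted pointwise statement printed in \cite{bercher12} is not
proved here, since Proposition~\ref{prop:counter} refutes it. The bound
holds at every regular point. Without any interchange assumption, it holds
in integrated form, almost everywhere when its left side is locally
integrable, and at every point where that side is upper semicontinuous and
the bias is differentiable.

\end{document}
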